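# Learning Safely One Arm at a Time: The Exact Price of a Hard Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Baseline-safe algorithms such as COMPASS-Hedge combine near-constant regret to a trusted policy with $\tilde O(\sqrt T)$ regret to the best arm. Their guarantee concerns the loss of a mixed strategy. We ask what happens when one arm must be played in each round, and the losses actually incurred may never exceed the baseline's by more than $B$. For binary losses and any number of arms, the optimal regret per round is asymptotically:

1. $1/(B+1)$ against adaptive adversaries;
2. $1/(2B+1)$ against oblivious adversaries and under controlled adaptivity;
3. $\Delta\big(\frac{1-\Delta}{1+\Delta}\big)^B$ over i.i.d. environments in which the baseline has gap $\Delta$.

A polylogarithmic floor therefore forces nearly linear adversarial regret, although it still permits polylogarithmic stochastic regret. A single horizon-free algorithm approaches the first rate while staying within factors $2$ and $e^2$ of the other two. We determine both factors exactly for each $B$ and prove that they cannot be improved.

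## 1 Introduction

In prediction with expert advice, a learner repeatedly chooses a distribution $\mu^t$ over $A$ arms and is charged $\langle\mu^t,c^t\rangle$. Hu, Cai and Vlatakis-Gkaragkounis [1] ask such a learner for adversarial robustness, stochastic adaptivity and safety relative to a baseline. Their algorithm, COMPASS-Hedge, has baseline regret $O(\log^2T)$, which they interpret as a performance floor.

Several of their motivating applications do not allow mixtures. A patient receives one treatment, and a vehicle takes one route. If arm $1$ is the baseline and $I_t$ is the arm played, a floor in these applications reads

$$W_t:=B+\sum_{s\le t}\big(c^s(1)-c^s(I_s)\big)\ \ge\ 0\qquad\text{for every }t.\tag{Floor}$$

> *How much regret is unavoidable when the floor must hold for the arms actually played?*

**The Hard-Floor Challenge.** Existing tools cover neighboring cases.

- **Mixtures + Safety.** Constant baseline regret costs only logarithmic factors [2, 3, 4]. Sampling from these algorithms and applying Azuma's inequality certifies (Floor), with high probability, only for $B$ of order $\sqrt T$ or more.
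- **Single arms + Growing allowance.** Conservative bandits [7] protect realized losses, but each round on the baseline earns new budget.
- **Single arms + Stochastic losses.** Survival bandits [10] have a fixed initial budget, but no adversary.

**Technical Bottleneck: There Are No Small Bets.** Phased aggression starts with a tiny weight on Hedge and raises it as gains accumulate. Once arms are sampled, a tiny weight becomes a tiny *probability* of risking a whole unit. A learner that loses its $B$ units can never leave the baseline again. It must therefore decide how large an advantage is worth that risk.

**Our Contributions.** We find the exact leading term of the optimal regret in each world (Theorem 4.1). We also find the exact cost of serving the other two worlds while remaining optimal against adaptive adversaries (Theorem 4.2).

| World | Optimal regret per round | $B=1$ | Large $B$ |
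|---|---|---|---|
| i.i.d., worst gap | $\max_\Delta\Delta\big(\frac{1-\Delta}{1+\Delta}\big)^B$ | $3-2\sqrt2$ | $\sim 1/(2eB)$ |
| Oblivious or controlled | $1/(2B+1)$ | $1/3$ | $\sim 1/(2B)$ |
| Adaptive | $1/(B+1)$ | $1/2$ | $\sim 1/B$ |

The two adversarial constants remain sharp for all $B=o(\sqrt T/\log^{3/2}(AT))$. This is essentially the whole range that the sampling argument misses. To our knowledge, even the order $T/B$ is new for this problem.

**Technical Innovation.** The proofs have three ingredients.

1. **A threshold gate.** It implements the rule "leave the baseline when the advantage exceeds $\theta$" on arbitrary sequences, where the advantage cannot be estimated.
2. **Hidden thresholds.** We randomize the threshold attached to each unit of budget. An oblivious adversary then resembles a seller who earns the same revenue at every posted price.
3. **Equalizing environments.** For each kind of adversary, we build an environment in which risking the budget and waiting are equally costly.

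## 2 Related work and motivating scenarios

**Baseline Safety.** Constant regret to a designated policy was studied by Even-Dar et al. [2], Kapralov and Panigrahy [3], and Sani et al. [4]. Recent extensions treat bandits [5] and semi-bandits [6]. These guarantees concern mixtures or expectations. In the usual experts problem, oblivious and adaptive adversaries are equally strong [13, Section 4.1]. Under (Floor) they are not, so the controlled-adaptivity assumption of [1] changes the minimax value itself.

**Budgets and Ruin.** Guarantees for replenishable knapsacks [8, 9] depend on the per-round budget and on the rate at which a null action refills it. Here the first tends to zero and the second is zero. Riou et al. [10] show that ruin causes linear regret in stochastic bandits. Our i.i.d. rate is a gambler's-ruin calculation in that spirit, and we include it as a benchmark. Drucker [11] places a single well-timed bet on an adversarial sequence, with no charge for waiting. Indivisible wagers also appear in algorithmic randomness [12].

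**Borrowed Techniques.** The gate combines Prod updates on excess losses [14, 15], a mixture over learning rates [16], and fresh deposits as in the Shiryaev–Roberts statistic. The hidden thresholds draw on the equal-revenue distribution of auction theory and on threat-based one-way trading [17]. The adaptive lower bound uses the classical random walk conditioned to stay positive.

## 3 Preliminaries and problem setup

**Notation.** Let $A,T\ge2$ and $B\ge1$ be integers. Put

$$\rho(\theta)=\frac{1-\theta}{1+\theta},\qquad r=\frac1{2B+1},\qquad C_B=\Big(1+\frac2B\Big)^B<e^2 .$$

In round $t$, the learner chooses $I_t\in[A]$ and the environment chooses $c^t\in\{0,1\}^A$, independently given the past. The whole vector $c^t$ is then revealed. The $\sigma$-field $\mathcal F_t$ contains everything up to round $t$, including the learner's random draws.

### 3.1 Performance metrics

**Definition 3.1 (Hard Safety).** A learner is *$B$-safe* if (Floor) holds almost surely in every environment. Equivalently, it plays arm $1$ whenever $W_{t-1}=0$. We call reaching $W=0$ *ruin*.

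**Definition 3.2 (Expected Regret and Pseudo-Regret).**

$$\mathcal R_{\rm exp}(T)=\mathbb E\max_a\sum_{t\le T}\big(c^t(I_t)-c^t(a)\big),\qquad \mathcal R_{\rm pseudo}(T)=\max_a\mathbb E\sum_{t\le T}\big(c^t(I_t)-c^t(a)\big).$$

We have $\mathcal R_{\rm pseudo}\le\mathcal R_{\rm exp}$. Our adversarial upper bounds are for the larger quantity, and all our lower bounds are for the smaller.

### 3.2 Model assumptions

An **adaptive** environment is unrestricted. Let $m_t(a\mid h)$ be the mean of $c^t(a)$ given the history $h$. Following [1], an environment has **controlled adaptivity** $E$ if there are constants $\varepsilon_t$ with

$$|m_t(a\mid h)-m_t(a\mid h')|\le\varepsilon_t\ \text{ for all }a,h,h',\qquad \sum_{t\le T}\varepsilon_t\le E .$$

Fixed (**oblivious**) sequences have $E=0$, as do losses drawn independently across rounds. Assumption A1 of [1] gives $E=O(\sqrt T)$.

A **stochastic** environment draws the vectors $c^t$ i.i.d. from a law $\nu$. Its *baseline gap* is $\Delta=\mathbb Ec^t(1)-\min_a\mathbb Ec^t(a)$. Several arms may be optimal. Constants in $O_\nu(\cdot)$ depend only on $\nu$.

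## 4 Our results

### 4.1 Algorithm description and intuition

Both algorithms draw a *proposal* $\hat I_t$ from the Hedge distribution $\hat\mu^t(a)\propto\exp\big(-\eta_t\sum_{s<t}c^s(a)\big)$, where $\eta_t=2\sqrt{\ln A/t}$. For every loss sequence and every $n$ [18, Proposition 1],

$$\sum_{t\le n}\langle\hat\mu^t,c^t\rangle-\min_a\sum_{t\le n}c^t(a)\le\sqrt{n\ln A}.\tag{1}$$

Let $X_t=c^t(1)-c^t(\hat I_t)$. The learner tosses a fresh coin $b_t\sim\mathrm{Bernoulli}(p_t)$. If $b_t=1$, it *bets* by playing $\hat I_t$. Otherwise it plays arm $1$. Hence $W_t=W_{t-1}+b_tX_t$.

> **The gate** (tolerance $\gamma\in(0,1/2]$). Keep accounts $Z_\eta$ for $\eta\in\{1/4,1/8,\dots\}$, initially empty. In round $t$, given a threshold $\theta_t\in[0,1]$ and a weight $w_t>0$ determined by the past:
> 1. Deposit $\gamma/(2t^3)$ in every account with $\eta\ge1/(4t)$.
> 2. Set $Y_t=\sum_\eta\eta Z_\eta$ and $p_t=Y_t/(Y_t+w_t)$.
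> 3. After seeing $X_t$, multiply each $Z_\eta$ by $1+\eta(1-p_t)(X_t-\theta_t)$.
>
> After ruin, freeze the accounts and set $p_t=0$ and $\theta_t=1$.

The last line makes any algorithm built on the gate $B$-safe.

> **Algorithm 1: FLOOR-Hedge$(\gamma)$.** Run Hedge throughout. Play arm $1$ for $n_0=\lceil\ln^3(1/\gamma)\rceil$ rounds. Then start the gate, on its own clock, with
> $$\Phi_t=\frac1{W_t+1},\qquad\theta_t=\Phi_{t-1},\qquad w_t=\frac1{W_{t-1}(W_{t-1}+2)} .$$

> **Algorithm 2: VEIL-Hedge** (for $2B+1\le\sqrt T$). Let $\gamma=1/T$, $n=\lceil(T/r)^{2/3}\rceil$ and $M=\lceil\sqrt n\rceil$.
> 1. Set $\vartheta_0=1$. For $k=1,\dots,B$, independently draw $\vartheta_k\in\big(\frac1{2k+1},\frac1{2k-1}\big)$ with density $\dfrac{1+\theta}{2(2k+1)\theta^3}$.
> 2. Restart Hedge every $n$ rounds. Run a single gate with
> $$\theta_t=\vartheta_{\min_{s<t}W_s},\qquad\Phi_t=\prod_{s\le t}\rho(\theta_s)^{b_sX_s},\qquad w_t=\frac{2\theta_t\,\Phi_{t-1}}{1-\theta_t^2}.$$
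> Here $\Phi_t$ stays constant after ruin.
> 3. If $W$ reaches $M$, hand over to a fresh FLOOR-Hedge$(1/T)$ with budget $M$.

**Intuition.** An adversary that knows the current threshold can offer an advantage just below it. The learner then waits, and pays that advantage as regret in every round. FLOOR-Hedge accepts this and keeps its expected threshold from growing. VEIL-Hedge starts at about half that threshold, and relies on the adversary not knowing how far the threshold has since risen.

### 4.2 Main results

**Theorem 4.1 (The Price of a Hard Floor).** *The following hold for $B$-safe learners that know $T$.*

- ***Adaptive world.** The minimax regret lies between*
$$\frac T{B+1}-\sqrt{3T}\qquad\text{and}\qquad\frac T{B+1}+O\big(\sqrt{T\log(AT)}\big).$$

- ***Oblivious and controlled world.** Every learner has, on some fixed sequence, regret at least*
$$\frac T{2B+1}-(B+1)\ln T-2 .$$
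*If $2B+1\le\sqrt T$, then under controlled adaptivity $E$, VEIL-Hedge satisfies*
$$\mathcal R_{\rm exp}(T)\le\frac T{2B+1}+O\Big(E+\frac{T^{2/3}}{B^{1/3}}\log(AT)\Big).$$

- ***Stochastic world.** For each $\Delta\in(0,1)$, some i.i.d. environment with baseline gap $\Delta$ forces*
$$\mathcal R_{\rm pseudo}(T)\ge\Delta\rho(\Delta)^BT-\frac{\ln T}{2\Delta}-2 .$$
*A single learner achieves $\mathcal R_{\rm pseudo}(T)\le\Delta\rho(\Delta)^BT+O_\nu(\log^2T)$ for every $\nu$.*

**Theorem 4.2 (Best of Three Worlds, and Its Limit).**

*(a) For every $T$, FLOOR-Hedge$(\gamma)$ satisfies*

$$\mathcal R_{\rm exp}(T)\le\frac T{B+1}+\gamma T+O\Big(\sqrt{T\log(AT/\gamma)}+\log^3(1/\gamma)\Big)$$

*in every environment. In every stochastic environment it also satisfies*

$$\mathcal R_{\rm pseudo}(T)\le C_B\,\Delta\rho(\Delta)^BT+O_\nu\big(\gamma T+\log^3(T/\gamma)\big).$$

*(b) Suppose a horizon-free $B$-safe learner has $\limsup_T\mathcal R_{\rm pseudo}(T)/T\le\frac1{B+1}+\gamma$ in every environment. Then for each $0<\Delta<\frac1{B+1}$ there is an i.i.d. environment with baseline gap $\Delta$ in which, for all $T$,*

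$$\mathcal R_{\rm pseudo}(T)\ge\Delta T\Big(1-\frac{\gamma B(B+2)}{1/(B+1)-\Delta}\Big).$$

**Remark 4.1 (The Factors Are Exact).** As $\gamma\to0$, part (a) matches the three optimal rates up to the factors $1$, $\frac{2B+1}{B+1}$ and $C_B$. In part (b), let $\gamma\to0$ and then $\Delta\uparrow\frac1{B+1}$. The lower bound per round tends to $\frac1{B+1}$, in environments with $E=0$. This is exactly $\frac{2B+1}{B+1}$ times the oblivious rate and $C_B$ times the stochastic rate.

**Remark 4.2 (The Budget of COMPASS-Hedge).** Take $B=\lceil\ln^2T\rceil$. The oblivious minimax regret is then $(1+o(1))\,T/(2\ln^2T)$, while FLOOR-Hedge$(1/T)$ has stochastic regret $O_\nu(\log^3T)$. Adversarial regret $\tilde O(\sqrt T)$ requires $B=\tilde\Omega(\sqrt T)$. This remains true if the floor may fail with any fixed probability $\beta<1$ (Appendix B).

### 4.3 Analysis and proof sketch

Complete proofs are in Appendix A.

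**Step 1: Enforcing a Threshold.** The following inequalities are equalities at $x=\pm1$. By convexity they hold for all $x\in[-1,1]$:

$$\frac1{v+x+1}-\frac1{v+1}\le-\frac{x-\frac1{v+1}}{v(v+2)}\qquad(v>0),\tag{2}$$

$$\rho(\theta)^x-1\le-\frac{2\theta\,(x-\theta)}{1-\theta^2}\qquad(0<\theta<1).\tag{3}$$

So in both algorithms $\Phi\ge0$ and $\Phi_0\le1$, and until ruin

$$\Phi_t-\Phi_{t-1}\le-b_tw_t(X_t-\theta_t).\tag{4}$$

**Lemma 4.1 (The Gate).** *Let $\Phi\ge0$ be adapted, with $\Phi_0\le1$. Suppose it satisfies (4) until ruin and is constant afterwards. Let $\Lambda=8+8\ln(4T^4/\gamma)$. For any environment and any proposal rule:*

*(a) $\Phi$ is dominated by a nonnegative supermartingale that starts at $\Phi_0+\gamma$.*

*(b) With probability at least $1-1/T$, every interval $J\subseteq[T]$ and every $\lambda>0$ satisfy*

$$\sum_{t\in J}(1-p_t)(X_t-\theta_t-\lambda)\le\Lambda/\lambda .$$

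*In particular, $\sum_{t\in J}(1-p_t)X_t\le\sum_{t\in J}\theta_t+2\sqrt{\Lambda|J|}$ on this event.*

**Step 2: Hiding the Threshold.** In each block of $n$ rounds, a controlled adversary offers an essentially deterministic advantage $\delta$. If the threshold is below $\delta$, the learner soon reaches wealth $M$. Otherwise it pays $\delta$ per round. The next lemma caps the expected payment, whatever $\delta$ is.

**Lemma 4.2 (Equal Revenue).** *Run VEIL-Hedge without the hand-over, and let $\Theta=\max_{t\le T}\theta_t$. In every environment and for all $\delta>0$,*

$$\delta\,\mathbb P(\Theta\ge\delta)\le(1+\gamma)\,r .$$

**Step 3: Making Every Choice Costly.** A *coin environment* has predictable drifts $\delta_t\in[0,1]$. It sets $c^t=(1,0,\dots,0)$ with probability $(1+\delta_t)/2$, and $c^t=(0,1,\dots,1)$ otherwise. Write $b_t=\mathbf 1\{I_t\ne1\}$. Comparing with arm $2$ gives, for every stopping time $\tau\le T$,

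$$\mathcal R_{\rm pseudo}(T)\ge\mathbb E\sum_{t\le\tau}(1-b_t)\delta_t=\mathbb E\sum_{t\le\tau}\delta_t-\mathbb E[W_\tau-B].\tag{5}$$

The adaptive adversary uses $\delta_t=1/(W_{t-1}+1)$. The oblivious adversary raises the drift on a fixed schedule, which it may even announce.

**Lemma 4.3 (The Ramp).** *There are deterministic drifts $\delta_1,\dots,\delta_T$ and a function $Q$ such that*

$$Q(W_t,T-t)+\sum_{s\le t}\delta_s$$

*is a submartingale for every $B$-safe learner. Moreover, $Q(\cdot,0)=0$, and for all integers $m\ge0$ and all $u\in[0,T]$,*

$$Q(B+m,u)\le Q(B+m,T)=rT\Big(\frac B{B+1}\Big)^m .$$

## 5 Future Work

Our exact constants are for binary losses. For losses in $[0,1]$, Appendix B determines the order $T/B$ and places the adaptive rate between $1/(B+1)$ and $1/B$. The second-order terms in Theorem 4.1 are not matched. It would also be natural to determine how the rate moves from $1/(2B+1)$ to $1/(B+1)$ when $E$ grows linearly in $T$.

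## Appendix A: Proofs

We use Ville's inequality: a nonnegative supermartingale $\Psi$ satisfies $\mathbb P(\sup_t\Psi_t\ge y)\le\Psi_0/y$.

One consequence is the usual ruin bound. If every bet has conditional mean gain $\Delta\in(0,1)$, then (3) makes $\rho(\Delta)^{W_t}$ a supermartingale. Hence

$$\mathbb P(W\text{ ever reaches }k)\le\rho(\Delta)^{B-k}\qquad(0\le k<B).\tag{6}$$

This also holds for $\Delta=1$, since then no bet is lost.

### A.1 Properties of the gate

> **Proof Strategy.** The accounts gain exactly what (4) removes from the potential on average. They cannot become negative, which controls risk. They are unlikely to become large, which controls missed gains.

*Proof of Lemma 4.1.* Write $z_t=X_t-\theta_t\in[-2,1]$. Every multiplier is at least $1/2$, so the accounts stay nonnegative. At most $t$ deposits are made in round $t$, so all deposits together are less than $\gamma$. Define

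$$\Psi_t=\Phi_t+\sum_\eta Z_\eta+\big(\gamma-\text{deposits made so far}\big).$$

Step 3 of the gate changes $\sum_\eta Z_\eta$ by $Y_t(1-p_t)z_t=p_tw_tz_t$. By (4),

$$\Psi_t-\Psi_{t-1}\le(p_t-b_t)w_tz_t .$$

The right side has conditional mean zero, and $\Psi$ is constant after ruin. This proves (a).

For (b), Ville's inequality gives $\sup_t\Psi_t\le2T$ with probability at least $1-1/T$. Work on this event. Rounds after ruin contribute negative terms, so we discard them. If $\lambda>1$, all terms are negative.

For $\lambda\le1$, choose the account with $\eta\in(\lambda/8,\lambda/4]$. Rounds with $t<1/(4\eta)$ contribute at most $1/(4\eta)$. Let $J'$ be the rest of $J$. If $J'$ is nonempty, the account receives at least $\gamma/(2T^3)$ at its start and holds at most $2T$ at its end. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, and $(1-p_t)^2z_t^2\le4(1-p_t)$, we get

$$\eta\sum_{t\in J'}(1-p_t)(z_t-4\eta)\le\ln(4T^4/\gamma).$$

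Since $4\eta\le\lambda$ and $1/\eta<8/\lambda$, the first claim follows. For the second, take $\lambda=\sqrt{\Lambda/|J|}$. ∎

### A.2 Analysis of FLOOR-Hedge

> **Proof Strategy.** Regret to the proposals is essentially at most the sum of the thresholds, and the threshold is the potential itself. Under i.i.d. losses, the learner keeps betting until its wealth falls to about $1/\Delta$.

*Proof of Theorem 4.2(a).* **Arbitrary environments.** We have $c^t(I_t)-c^t(\hat I_t)=(1-b_t)X_t$. By (1) and Lemma 4.1(b),

$$\mathcal R_{\rm exp}(T)\le\sqrt{T\ln A}+n_0+\sum_{n_0<t\le T}\mathbb E\theta_t+2\sqrt{\Lambda T}+1 .$$

The identity $\theta_t=\Phi_{t-1}$ also holds after ruin. Lemma 4.1(a) therefore gives $\mathbb E\theta_t\le\frac1{B+1}+\gamma$, which proves the bound.

**Stochastic environments.** Let $a^\star$ be optimal, and let arm $a$ have gap $g>0$. By Hoeffding's inequality, the loss of $a$ before round $t$ exceeds that of $a^\star$ by at least $(t-1)g/2$, except with probability $e^{-(t-1)g^2/8}$. Thus

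$$\mathbb P(\hat I_t=a)\le e^{-(t-1)g^2/8}+e^{-\eta_t(t-1)g/2}.$$

Sum over $t>n_0\ge\ln^3(1/\gamma)$. The probability of any suboptimal proposal after round $n_0$ is $O_\nu(\gamma)$.

Replace every such proposal by $a^\star$. This changes the pseudo-regret by $O_\nu(\gamma T)$. In the modified run, $\mathbb E[X_t\mid\mathcal F_{t-1}]=\Delta$ for $t>n_0$. The pseudo-regret equals $\Delta\,\mathbb E\sum_{t\le T}(1-p_t)$, with $p_t=0$ for $t\le n_0$.

If $\Delta\le\frac1{B+1}$, then $C_B\rho(\Delta)^B\ge1$, and the trivial bound $\Delta T$ suffices.

Otherwise, choose $k\in\{0,\dots,B-1\}$ with $\frac1{k+2}<\Delta\le\frac1{k+1}$. Let $\sigma$ be the first time that $W=k$. For $k\ge1$ we have $\rho(\Delta)^{-k}\le(1+2/k)^k\le C_B$. So for every $k$, (6) gives

$$\mathbb P(\sigma<\infty)\le C_B\,\rho(\Delta)^B .$$

The rounds after $\sigma$ therefore cost at most $C_B\Delta\rho(\Delta)^BT$.

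It remains to bound the cost of $J=(n_0,\min(\sigma,T)]$. Put $\lambda=\frac12\big(\Delta-\frac1{k+2}\big)>0$, which depends only on $\Delta$. Membership in $J$ is predictable, and $\theta_t\le\Delta-2\lambda$ on $J$. Taking expectations in Lemma 4.1(b) yields

$$\lambda\,\mathbb E\sum_{t\in J}(1-p_t)\le\Lambda/\lambda+1 .$$

So $J$ costs $O_\nu(\log(T/\gamma))$. The first $n_0$ rounds cost at most $n_0$. ∎

### A.3 Analysis of VEIL-Hedge

> **Proof Strategy.** The threshold densities make the bounds on losing successive units telescope. Controlled adaptivity then turns each block into a posted price.

*Proof of Lemma 4.2.* Let $a_k=1/(2k+1)$ and $f_k(\theta)=a_k(1+\theta)/(2\theta^3)$. This is a probability density on $(a_k,a_{k-1})$, because its integral is

$$a_k\Big(\frac{(2k+1)^2-(2k-1)^2}4+1\Big)=1 .$$

Also $(1-\rho(\theta))f_k(\theta)=a_k/\theta^2$. Hence, for $\delta\in[a_k,a_{k-1}]$,

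$$\mathbb E\big[\rho(\vartheta_k)^{\mathbf 1\{\vartheta_k<\delta\}}\big]=1-\int_{a_k}^\delta\frac{a_k}{\theta^2}\,d\theta=\frac{a_k}\delta .\tag{7}$$

The lemma is trivial for $\delta\le r$ or $\delta>1$. So let $\delta\in(a_k,a_{k-1}]$ with $1\le k\le B$.

Condition on the thresholds, and let $j$ be the largest index with $\vartheta_j\ge\delta$. The event $\Theta\ge\delta$ requires $W$ to reach $j$. Between the first visit to $i$ and the first visit to $i-1$, the threshold is $\vartheta_i$ and the net gain is $-1$. So at the first visit to $j$ we have $\Phi=\prod_{i>j}\rho(\vartheta_i)^{-1}$. Lemma 4.1(a) and Ville's inequality give

$$\mathbb P(\Theta\ge\delta\mid\vartheta)\le(1+\gamma)\prod_{i:\,\vartheta_i<\delta}\rho(\vartheta_i).$$

By independence and (7), the product has mean

$$\frac{a_k}\delta\prod_{i=k+1}^B\frac{a_i}{a_{i-1}}=\frac r\delta .\qquad∎$$

*Proof of the controlled upper bound in Theorem 4.1.* The assumption $2B+1\le\sqrt T$ gives $n\le T$ and $M>B$. Consider the run without the hand-over. Let $\tau$ be the first time that $W=M$, or $T$ if there is no such time. The real run agrees with this one up to $\tau$.

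Let $\bar m_t(a)=\inf_hm_t(a\mid h)$. For an interval $J$, define

$$G_J=\max_a\sum_{t\in J}\big(c^t(1)-c^t(a)\big),\qquad g_J=\max_a\sum_{t\in J}\big(\bar m_t(1)-\bar m_t(a)\big),\qquad E_J=\sum_{t\in J}\varepsilon_t .$$

The numbers $g_J$ and $E_J$ are deterministic.

**Step 1: Concentration.** Call the periods between Hedge restarts *blocks*. Apply Azuma's inequality on every prefix of every block to the bounded martingale differences

$$(p_t-b_t)X_t,\qquad c^t(\hat I_t)-\langle\hat\mu^t,c^t\rangle,\qquad c^t(a)-\mathbb E[c^t(a)\mid\mathcal F_{t-1}]\quad(a\in[A]).$$

With probability at least $1-2/T$, all these sums are $O(\sqrt{n\log(AT)})$ in absolute value and Lemma 4.1(b) holds. The complementary event costs at most $2$ in expected regret.

On the good event, there is a deterministic $K=O(\sqrt{n\log(AT)})$ such that

$$|G_J-g_J|\le E_J+K\quad\text{for every block }J,\tag{8}$$

$$G_J\le n\Theta+K\quad\text{for every block prefix }J\subseteq[1,\tau].\tag{9}$$

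Inequality (8) follows from $0\le m_t(a\mid h)-\bar m_t(a)\le\varepsilon_t$. For (9), first use (1) to get $G_J\le\sum_JX_t+O(\sqrt{n\log(AT)})$. Then write

$$\sum_JX_t=\sum_J(1-p_t)X_t+\sum_J(p_t-b_t)X_t+\sum_Jb_tX_t .$$

The first sum is at most $n\Theta+2\sqrt{\Lambda n}$, and the second is controlled by Azuma's inequality. The third is at most $M$, because $0\le W\le M$ up to $\tau$.

**Step 2: Pricing a block.** For a block $J$ of full length $n$, define the deterministic number

$$\delta_J=(g_J-E_J-2K)/n .$$

If $J\subseteq[1,\tau]$, then (8) and (9) imply $\Theta\ge\delta_J$. Using (8) again, on the good event,

$$G_J\,\mathbf 1\{J\subseteq[1,\tau]\}\le n\max(\delta_J,0)\,\mathbf 1\{\Theta\ge\delta_J\}+2E_J+3K .$$

By Lemma 4.2, the first term on the right has mean at most $(1+\gamma)rn$.

**Step 3: Summing.** The realized regret on $[1,\tau]$ is $G_{[1,\tau]}-(W_\tau-B)\le G_{[1,\tau]}+B$. This interval consists of at most $T/n$ full blocks and one prefix, and $G$ is subadditive. We bound the prefix by (9), noting that Lemma 4.2 gives $\mathbb E\Theta\le2r\ln(e/r)$. The expected regret up to $\tau$ is therefore at most

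$$(1+\gamma)rT+2E+\frac{3KT}n+2nr\ln(e/r)+K+B+2 .$$

Apply Theorem 4.2(a) conditionally on $\mathcal F_\tau$. The rounds after the hand-over add at most $T/(M+1)+O(\sqrt{T\log(AT)})$.

Each of $T/\sqrt n$, $nr$ and $\sqrt T$ is $O(T^{2/3}r^{1/3})$. The total is thus $rT+O\big(E+T^{2/3}B^{-1/3}\log(AT)\big)$. ∎

### A.4 The oblivious lower bound

> **Proof Strategy.** The function $Q(w,u)$ represents the regret still to be paid with wealth $w$ and time $u$ remaining. Betting cannot reduce it in expectation. Waiting reduces it by at most the advantage forgone.

*Proof of Lemma 4.3.* Let $d=rT$ and $h_k=\sum_{i=1}^k1/i$, with $h_0=0$.

**Step 1: The drift.** Split $[0,T]$ into $[0,d]$ and the pieces $P_k=[(2k-1)d,(2k+1)d]$ for $k=1,\dots,B$. Set $y(u)=0$ on $[0,d]$. On $P_k$, let $y(u)\ge0$ solve

$$y(y+1)=k\,(u/d-k).$$

Then $y$ is continuous, and it increases from $k-1$ to $k$ on $P_k$. Put

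$$\delta(u)=\frac1{2y+1},\qquad\rho=\rho(\delta(u))=\frac y{y+1},\qquad H(u)=\int_0^u\delta(v)\,dv .$$

Differentiating the equation for $y$ gives $\delta=(d/k)\,y'$ on $P_k$. Since $H(d)=d$, it follows that $H=d\,(h_k+y/k)$ on $P_k$.

The drifts are $\delta_t=H(T-t+1)-H(T-t)$. Because $\delta(\cdot)$ is nonincreasing, $\delta_t\le\delta(T-t)$.

**Step 2: The potential.** On $[0,d]$, let $Q(0,u)=u$ and $Q(w,u)=0$ for $w\ge1$. On $P_k$, let

$$Q(w,u)=\begin{cases}H(u)-d\,h_w,&w\le k,\\[2pt] (d/k)\,y\,\rho^{\,w-k},&w\ge k.\end{cases}$$

The two formulas agree at $w=k$. The definitions also agree at $u=d$, where $y=0$. At the common endpoint of $P_k$ and $P_{k+1}$, both definitions give $H-dh_w$ for $w\le k$, and $d\,(k/(k+1))^{w-k}$ for $w\ge k$. So $Q$ is continuous in $u$.

**Step 3: Waiting.** Regard $Q(w,\cdot)$ as a function of $H$. On $P_k$, with $j=w-k\ge1$, its derivative is

$$\frac{\partial}{\partial y}\big(y\rho^j\big)=\rho^j\big(1+j(1-\rho)\big)\in[0,1].$$

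In all other cases the derivative is $0$ or $1$. Thus $Q$ is nondecreasing in $u$, and

$$Q(w,T-t)\ge Q(w,T-t+1)-\delta_t .\tag{10}$$

**Step 4: Betting.** For $w\ge1$, let $D(w)=Q(w-1,u)-Q(w,u)\ge0$. On $P_k$,

$$D(w)=d/w\quad(w\le k),\qquad D(w)=(d/k)\,\rho^{\,w-k}\quad(w\ge k).$$

For $w<k$ we have $w\le y$, so $w/(w+1)\le\rho$. Hence $D(w+1)\le\rho D(w)$ for all $w\ge1$. The same holds on $[0,d]$, where $D(w+1)=0$.

A bet from wealth $w\ge1$ with drift $\delta'\le\delta(u)$ therefore changes $Q(\cdot,u)$ in expectation by

$$\frac{1-\delta'}2D(w)-\frac{1+\delta'}2D(w+1)\ge0 .$$

A safe learner never bets at $w=0$. Taking $u=T-t$ and using (10) proves the submartingale property. The remaining claims follow from monotonicity in $u$ and from $y(T)=B$. ∎

*Proof of the oblivious lower bound in Theorem 4.1.* Let $m=\lceil(B+1)\ln T\rceil$. Let $\tau$ be the first time that $W=B+m$, or $T$ if there is no such time. In either case,

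$$Q(W_\tau,T-\tau)\le rTe^{-m/(B+1)}\le1 .$$

Optional stopping gives $\mathbb E\sum_{t\le\tau}\delta_t\ge Q(B,T)-1=rT-1$. By (5), the expected regret to arm $2$ is at least $rT-1-m$. The losses are independent of the learner, so some fixed sequence forces at least this much regret. ∎

### A.5 The adaptive lower bound and the limit of universality

> **Proof Strategy.** Under the drift $1/(W+1)$, no betting rule can change the expected drift, and no betting rule earns more than $O(\sqrt T)$.

*Proof of the adaptive part of Theorem 4.1.* The upper bound is Theorem 4.2(a) with $\gamma=1/T$.

For the lower bound, use the coin environment with $\delta_t=1/(W_{t-1}+1)$. Since (2) is an equality at $x=\pm1$, the process $1/(W_t+1)$ is a martingale for every safe learner. Thus $\mathbb E\delta_t=1/(B+1)$ for all $t$.

A bet increases $(W+1)^2$ in expectation by $2(W_{t-1}+1)\delta_t+1\le3$. By Jensen's inequality,

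$$\mathbb E[W_T-B]\le\sqrt{(B+1)^2+3T}-(B+1)\le\sqrt{3T}.\tag{11}$$

Now apply (5) with $\tau=T$. ∎

*Proof of Theorem 4.2(b).* Consider the coin environment with constant drift $\Delta$. Let $\pi_n$ be the probability that the learner bets within its first $n$ rounds.

Build a second environment. It uses drift $\Delta$ up to and including the first bet or round $n$, whichever comes first. After that it uses $\delta_t=1/(W_{t-1}+1)$.

In this environment, the conditional mean of $1/(W+1)$ changes only at a first bet made by round $n$. By equality in (2), for every $t>n$,

$$\mathbb E\delta_t=\frac1{B+1}+\pi_n\,\frac{1/(B+1)-\Delta}{B(B+2)} .$$

The drift never exceeds $1/(W_{t-1}+1)$, so (11) still holds. By (5), the long-run regret per round is at least the displayed quantity. The hypothesis therefore gives, for every $n$,

$$\pi_n\le\frac{\gamma B(B+2)}{1/(B+1)-\Delta}.$$

In the constant-drift environment, $\mathcal R_{\rm pseudo}(T)\ge\Delta T(1-\pi_T)$. ∎

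### A.6 The stochastic benchmark

*Proof of the stochastic part of Theorem 4.1.* **Lower bound.** Use the coin environment with constant drift $\Delta$, and write $\rho=\rho(\Delta)\le e^{-2\Delta}$. By equality in (3), $\rho^{W_t}$ is a martingale.

Let $m=\lceil\ln T/(2\Delta)\rceil$. Let $\tau$ be the first time that $W=B+m$, or $T$ if there is no such time. Then

$$\rho^B=\mathbb E\rho^{W_\tau}\le1/T+\mathbb P(\tau=T).$$

By (5), $\mathcal R_{\rm pseudo}(T)\ge\Delta\,\mathbb E\tau-m\ge\Delta\rho^BT-1-m$.

**Upper bound.** Play arm $1$ for $n=\lceil\ln^2T\rceil$ rounds. Then play the arm that was best in those rounds until ruin.

If $g$ is the smallest positive gap, that arm is suboptimal with probability at most $Ae^{-ng^2/2}=O_\nu(1/T)$. If it is optimal, further pseudo-regret accrues only after ruin. By (6), this costs at most $\Delta\rho(\Delta)^BT$. ∎

The first row of the table requires a bound that is uniform in $\nu$. For this, take $n=\lceil T^{2/3}\rceil$, and let $\Delta'$ be the selected arm's mean advantage over the baseline. Hoeffding's inequality gives $\mathbb E[\Delta-\Delta']=O(\sqrt{\ln A/n})$. Each later round costs at most $\Delta-\Delta'$, plus $\max(\Delta',0)$ if ruin has occurred. By (6), the total is at most $T\max_{x\in[0,1]}x\rho(x)^B+O(T^{2/3}\sqrt{\log A})$.

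## Appendix B: Extensions

**High-probability floors.** Suppose (Floor) may fail with probability $\beta<1$. In the lower bound of A.6, also stop when $W=-1$, and use the martingale $\rho^{W_t+1}$. This gives $\rho^{B+1}\le1/T+\beta+\mathbb P(\tau=T)$, so

$$\mathcal R_{\rm pseudo}(T)\ge\Delta\big(\rho(\Delta)^{B+1}-\beta\big)T-\frac{\ln T}{2\Delta}-2 .$$

Take $\Delta=(1-\beta)/(4(B+1))$ and use $\rho(\Delta)^{B+1}\ge1-2\Delta(B+1)$. Then

$$\mathcal R_{\rm pseudo}(T)\ge\frac{(1-\beta)^2\,T}{8(B+1)}-\frac{2(B+1)\ln T}{1-\beta}-2 .$$

**Losses in $[0,1]$.** Run FLOOR-Hedge with $W-1$ in place of $W$. Declare ruin when $W\le1$, and use $\Phi=1/\max(W,1)$. Bets are placed only when $W>1$, so (Floor) holds. Inequality (2) still gives (4), and Lemma 4.1 uses only $|X_t|\le1$. The adversarial bound of Theorem 4.2(a) therefore holds with $T/B$ in place of $T/(B+1)$. The lower bounds apply unchanged.

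**Randomized baselines.** Suppose the baseline draws $J_t\sim\mu^c$ and the learner may copy that draw. Add an arm with loss $c^t(J_t)$ and treat it as arm $1$. This preserves binary losses, the i.i.d. property and controlled adaptivity. All upper bounds then hold with the floor measured against the baseline's realized losses.
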